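# The Price of One Checkpoint: A Sharp Fit–Compressibility Law for Selective State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-aware reduction produces one Mamba checkpoint from which smaller models are obtained by deleting states. We ask how close the best possible checkpoint can come to models optimized separately at each size. Suppose that a layer serves $K$ equally spaced state orders, that the full layer matches an optimal layer $\alpha$ times smaller, and that each truncation matches an optimal layer $\kappa$ times smaller. For targets whose memory fills a band of decay rates, we determine the feasible pairs $(\alpha,\kappa)$ up to constants. With the real poles of Mamba-1, the condition is $\alpha\kappa\gtrsim K/\log K$. With complex poles, it is $\kappa\gtrsim\log K$, and $\alpha$ can be constant. Complex poles therefore lower the price exponentially, although on these targets they save at most a constant factor at any single size. The lower bounds hold for every training procedure and every ranking of the states, even for mean-square error on i.i.d. inputs. The upper bounds are attained with a parameter-only selection rule.

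## 1 Introduction

The recurrent memory and per-step cost of a Mamba layer (Gu & Dao, 2024) grow with its state order. Anonymous (2026) regularize a full-order model so that any smaller order can later be obtained by keeping the highest-scoring states, with their parameters unchanged. They identify reuse of one checkpoint at many sizes as the main benefit. They also report that Direct-small models, trained from scratch at the target size, match or beat the reduced models, and that stronger regularization can harm the full model.

Such gaps might come from the regularizer, the score, or the optimizer. They might also be unavoidable, because all the reduced models must be partial sums of the same states. For the matrix problem used to reduce the step-size map, nesting is free: one SVD is optimal at every rank (Eckart & Young, 1936). We ask whether anything similar holds for the states. *If training were perfect, could one checkpoint be nearly optimal at all of its state orders?*

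We answer this question for a single selective SSM layer. Our contributions are the following:

- For real poles, we prove a sharp trade-off between the accuracy of the full model and that of its truncations. If the full model is within a constant factor of optimal size, the worst of $K$ equally spaced truncations must be oversized by a factor of order $K/\log K$.
- For complex poles, we show that the optimal factor is $\Theta(\log K)$. The optimal construction has bounded total score and nearly exponentially decaying score tails.
- We show that real poles have constant overhead when the served orders double at each step.

## 2 Related Work

### 2.1 Nested Models and State Reduction

Nested dropout (Rippel et al., 2014), Matryoshka representations (Kusupati et al., 2022), MatMamba (Shukla et al., 2024), and elastic spectral SSMs (Song et al., 2026) train one model whose prefixes serve several budgets. Rippel et al. show that nested dropout recovers PCA for semi-linear autoencoders. For SSMs, the comparisons with separately trained models that we know of are empirical. States can be ranked from parameters (Anonymous, 2026) or from calibration data (Menezes & Kyrillidis, 2026), and our lower bounds cover both kinds of ranking. They do not cover balanced truncation (Chahine et al., 2026), which changes the retained parameters.

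Song (2026) determines the optimal error for algebraic memory at each state order separately. Ran-Milo et al. (2024) separate real from complex time-invariant SSMs using oscillatory, copying, and random targets, which real poles represent poorly. Our separation holds for selective layers, on targets for which real poles are already optimal up to a constant factor in the order.

### 2.2 Approximation with Frozen Coefficients

The closest analogue of our real-pole obstruction is due to Owen (2016). Extending an observation of Sobol', he shows that extensible equal-weight quadrature can attain a superlinear optimal rate only along geometrically spaced sample sizes. We allow arbitrary signed weights, frozen once chosen, and determine the whole trade-off for equal spacing.

The complex case is related to Wolff–Denjoy series $\sum_n w_n/(z-\rho_n)$ with $|\rho_n|<1$ (Wolff, 1921; Leont'eva, 1967). Sibilev (1995) proved that a decreasing majorant $\epsilon_n$ for $|w_n|$ excludes nontrivial expansions of zero outside the disc exactly when $\sum_n n^{-2}\log\epsilon_n=-\infty$. This criterion suggests our logarithm, and the idea of cancelling residuals on expanding contours comes from that literature. We need finite, quantitative bounds for poles added in blocks, with no control on individual coefficients. We prove these directly, using the classical length–area method (Ahlfors, 1973) for the lower bound.

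## 3 Preliminaries

For inputs $x_t\in\mathbb R^D$ with $\|x_t\|_2\le1$, put $\Delta_t=\Delta(x_t)=\operatorname{softplus}(M_\Delta x_t+b_\Delta)$. A layer $\mathcal M$ of order $N$ starts from zero states and computes

$$
\begin{aligned}
h_{t,d,n}&=e^{a_{d,n}\Delta_{t,d}}h_{t-1,d,n}+\Delta_{t,d}(W_Bx_t)_n\,x_{t,d},\\
y_{t,d}&=\operatorname{Re}\sum_{n=1}^N(W_Cx_t)_n\,h_{t,d,n}+D^{\rm skip}_dx_{t,d}.
\end{aligned}\tag{1}
$$

In a *real* layer, as in Mamba-1, all parameters are real and the poles satisfy $a_{d,n}<0$. In a *complex* layer, $a_{d,n}$, $W_B$, and $W_C$ may be complex, with $\operatorname{Re}a_{d,n}<0$. Counting each complex state twice would change only constants.

For a fixed $\tau>0$, the score of Anonymous (2026) is

$$
\eta_n=\Big(1+\tau^{-1}\big(\textstyle\sum_d|a_{d,n}|^{-2}\big)^{1/2}\Big)\|(W_B)_{n,:}\|_2\|(W_C)_{n,:}\|_2 .
$$

The truncation $\mathcal M_r$ keeps the $r$ states of largest score, with ties broken by index.

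**Targets.** Fix nonzero $u,v\in\mathbb R^D$ and any step-size function $\Delta^\star$ of the above form. Let $Y_\lambda$ be the one-state layer with step size $\Delta^\star$, poles $a_{d,1}=-\lambda$, $W_B=u^\top$, and $W_C=v^\top$, with no skip term and no real part taken. For a measure $\nu$, write $Y[\nu]=\int Y_\lambda\,d\nu(\lambda)$. The target is

$$
\mathcal T=Y[\nu^\star],\qquad d\nu^\star=f(\lambda)\,d\lambda\ \text{ on } I,
$$

where $I\subset(0,\infty)$ is a nondegenerate compact interval and $f$ is positive and real-analytic on $I$. For example, $f(\lambda)=\lambda^{\beta-1}$ gives power-law forgetting over the time scales covered by $I$.

**Errors.** For an input–output map $\mathcal F$, let $\|\mathcal F\|$ be either of

$$
\sup_{t,\,x}\|(\mathcal Fx)_t\|_2
\qquad\text{or}\qquad
\sup_t\big(\mathbb E\|(\mathcal Fx)_t\|_2^2\big)^{1/2}.
$$

All results hold for both choices. In the second, the $x_t$ are i.i.d. copies of a random vector $\xi$ in the unit ball such that

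$$
\chi:=\mathbb E\big[\Delta^\star(\xi)_1\,(u^\top\xi)\,\xi_1\big]\ne0,\qquad \Pr(v^\top\xi\ne0)>0. \tag{2}
$$

For the first, the proofs use a deterministic $\xi$ satisfying equation 2, which always exists. Constants $c,C>0$ may change from line to line and depend only on $\mathcal T$, $\tau$, and the law of $\xi$.

## 4 The Price of Serving Many State Orders

### 4.1 Overheads of a Checkpoint

Let $E^{\rm dir}_m$ be the infimum of $\|\mathcal T-\mathcal M\|$ over real layers of order $m\ge1$, and set $E^{\rm dir}_0=\infty$. This is the error of an ideal Direct-small model. Lemma 3 shows that $E^{\rm dir}_m=e^{-\Theta(m)}$, and that the same holds for complex layers.

Consider a checkpoint of order $N=Kg$ that serves the orders $g,2g,\dots,Kg$, and write $E_r=\|\mathcal T-\mathcal M_r\|$. For $1\le\alpha\le\kappa$, we say that it has *overheads* $(\alpha,\kappa)$ if

$$
E_N\le E^{\rm dir}_{\lfloor N/\alpha\rfloor}
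\qquad\text{and}\qquad
E_r\le E^{\rm dir}_{\lfloor r/\kappa\rfloor}\quad(r=g,2g,\dots,Kg).
$$

Thus $\alpha$ measures the loss of fit at full order, and $\kappa$ measures the loss under truncation. An Eckart–Young theorem for states would give $\alpha=\kappa=1$.

### 4.2 The Fit–Compressibility Law

**Theorem 1** (Feasible overheads). *There are constants $c_\star,C_\star>0$ such that the following hold for all $g\ge1$, $K\ge2$, and $1\le\alpha\le\kappa$.*

*(a) A real layer with overheads $(\alpha,\kappa)$ exists if $\alpha\ge C_\star$ and $\alpha\kappa\ge C_\star K/\log K$. None exists if $\alpha\kappa\le c_\star K/\log K$.*

*(b) A complex layer with overheads $(\alpha,\kappa)$ exists if $\alpha\ge C_\star$ and $\kappa\ge C_\star\log K$. None exists if $\kappa\le c_\star\log K$.*

*Both nonexistence statements remain true if the score is replaced by any ranking of the states.*

The constants do not depend on the spacing $g$. The lower bounds place no restriction on weight sizes or on the checkpoint's step-size map. They therefore also apply to joint reduction at each fixed step-size rank. Table 1 lists the two extreme cases.

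Table 1: Smallest achievable $\kappa$ for $K$ equally spaced orders.

| Poles | Full model near-optimal ($\alpha=C_\star$) | Full model sacrificed ($\alpha=\kappa$) |
|---|---|---|
| Real | $\Theta(K/\log K)$ | $\Theta(\sqrt{K/\log K})$ |
| Complex | $\Theta(\log K)$ | $\Theta(\log K)$ |

### 4.3 Real Poles

The lower bound in part (a) follows from an inequality that constrains the entire error curve.

**Theorem 2** (Real-pole obstruction). *There is $C_1\ge1$ such that every real layer of order $N=Kg$, under any ranking, satisfies*

$$
e^{C_1kg}E_N+(C_1k)^g\sum_{j=k}^KE_{jg}\ \ge\ 1\qquad(1\le k\le K). \tag{3}
$$

For example, let $g=1$ and suppose that the full model has error $e^{-\Omega(N)}$. Taking $k$ to be a small multiple of $N$ shows that some truncation keeping $\Omega(N)$ states has error $\Omega(N^{-2})$. A Direct-small model reaches that error with $O(\log N)$ states.

The reason is that an accurate small model concentrates its weight on a few decay rates, whereas a much more accurate model must spread that weight out. Later states must cancel the earlier ones, and the truncations taken during this cancellation cannot all be accurate. The matching construction performs the cancellation in one short interval of rates at a time. Appendix B contains both proofs.

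### 4.4 Complex Poles

With complex poles, the residual of a small model can be cancelled from a circle surrounding its poles, using very small weights.

**Theorem 3** (Concentrated scores). *For all $g\ge1$ and $K\ge2$, there is a complex layer of order $N=Kg$ with $\sum_n\eta_n\le C$ and $E_N\le Ce^{-cN}$ such that*

$$
E_r+\sum_{n\text{ discarded at order }r}\eta_n\ \le\ Ce^{-cr/\log K}\qquad(g\le r\le N).
$$

The sum is the state-reduction residual that the regularizer of Anonymous (2026) is designed to make small. The logarithm appears because about $\log K$ circles must fit in a fixed annulus. The lower bound shows that this cost is unavoidable wherever the poles are placed: a constant-factor increase in the order uses up area $\Omega(1/\kappa)$ in a fixed region of the plane. Appendix C contains the proofs.

## 5 Consequences for Training-Aware Reduction

**Choice of served orders.** Within Mamba-1, the obstruction disappears if the served orders are spaced geometrically. Appendix B.4 proves the following.

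**Proposition 1** (Doubling orders). *For all $g,L\ge1$, some real layer of order $2^Lg$ satisfies $E_r\le E^{\rm dir}_{\lfloor r/C\rfloor}$ at every $r\in\{g,2g,4g,\dots,2^Lg\}$.*

**Finite teachers.** The continuum of rates is not essential. By Lemma 3, some real layer of order $O(N)$ lies within $\frac12e^{-\Lambda N}$ of $\mathcal T$, while every layer of order at most $N$ has error at least $e^{-\Lambda N}$. Using that layer as the target changes all these errors by at most a factor of two. Theorem 1 therefore also holds, with other constants, when the target is this ordinary Mamba layer.

**Scope.** The results concern one selective SSM core and the existence of parameters. They do not show that gradient descent finds the optimal checkpoints. They are asymptotic in $K$, and the errors forced by equation 3 are small when $g$ is large. We therefore do not claim that they account for gaps measured at four sizes. For large $g$, our real construction also uses large cancelling weights, solely to make the score reproduce the intended ranking.

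## 6 Conclusion

Serving many equally spaced state orders from one Mamba checkpoint has a cost that no regularizer or selection score can remove. With real poles, fit and compressibility obey the sharp law $\alpha\kappa\gtrsim K/\log K$. Complex poles remove the trade-off and leave an optimal overhead of $\Theta(\log K)$. This gives a reason to use complex poles even when the target does not oscillate. Whether depth can play the same role for real poles remains open.

## AI Use Statement

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## A Auxiliary Results

We write $|\nu|$ for the total variation of a measure and $|J|$ for the length of a set. We use three classical facts (see Ransford, 1995).

- **Bernstein's lemma.** If $\deg P\le m$ and $|P|\le1$ on $[-2,2]$, then $|P(2\cos\omega)|\le e^{m|\operatorname{Im}\omega|}$ for all $\omega\in\mathbb C$.
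- **Pólya's inequality.** If $q$ is monic of degree $m$, then $\{x\in\mathbb R:|q(x)|\le\epsilon^m\}$ has length at most $4\epsilon$. In particular, $\max_J|q|\ge(|J|/4)^m$ on every compact interval $J$.
- **The Bernstein–Walsh theorem.** A function analytic near a closed rectangle can be approximated there within $e^{-n}$ by a polynomial of degree $O(n)$, for every $n\ge1$.

### A.1 Moment Matching

Write $I=[\lambda_0-\ell_0,\lambda_0+\ell_0]$, fix $\ell_\star\in(\ell_0,\lambda_0)$, and let $\mathbb B=\{\lambda\in\mathbb C:|\lambda-\lambda_0|\le\ell_\star\}$. On the unit ball, the step sizes are bounded above and away from zero. Summing a geometric series therefore shows that the outputs of $Y_\lambda$ have norm at most a constant $M$, for all inputs, all times, and all $\lambda\in\mathbb B$.

An atom $w\delta_\lambda$ is realized by one state with poles $-\lambda$ and rows $u^\top$ and $wv^\top$. Its score is $|w|\psi(\lambda)$, where

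$$
\psi(\lambda)=\|u\|_2\|v\|_2\big(1+\sqrt D/(\tau|\lambda|)\big).
$$

The function $\psi$ is bounded above and away from zero on $\mathbb B$. We pad layers to the required order with states of weight zero.

By Carathéodory's theorem, for each positive measure $\nu$ on $I$ there is a positive measure $G_s\nu$ with at most $s$ atoms, all in the support of $\nu$, and the same moments of degree less than $s$. We fix one choice for each $\nu$.

**Lemma 1** (Moment matching). *Suppose that the disc $|\lambda-\zeta|\le\ell$ lies in $\mathbb B$. Let $\sigma$ be a complex measure on $|\lambda-\zeta|\le\theta\ell$, with $\theta<1$, that annihilates polynomials of degree less than $s$. Then $\|Y[\sigma]\|\le M|\sigma|\theta^s/(1-\theta)$. In particular, if $\nu\ge0$ is supported on one of $p\ge1$ equal cells of $I$, then*

$$
\|Y[\nu-G_s\nu]\|\le C|\nu|(2p)^{-cs}. \tag{4}
$$

*Proof.* For a fixed input and time, the output of $Y_\lambda$ is entire in $\lambda$. Its $j$th Taylor coefficient at $\zeta$ has norm at most $M\ell^{-j}$. Integrating the terms with $j\ge s$ proves the first claim. For the second, let $\zeta$ be the midpoint of the cell and $\ell=\ell_\star-\ell_0+\ell_0/p$. Then $\theta=(1+p(\ell_\star-\ell_0)/\ell_0)^{-1}\le(2p)^{-c}$. □

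### A.2 The Mean Response of a Selective Layer

**Lemma 2** (Mean response). *There is a measure $d\mu=\phi(\rho)\,d\rho$ on a compact interval $J\subset(0,1)$, with $\phi$ positive and real-analytic, for which the following holds. Every layer has numbers $w_n$ and $\rho_n$, with $|\rho_n|<1$, such that for every set $S$ of retained states,*

$$
\Big|\int\rho^t\,d(\mu-\mu_S)\Big|\le2\|\mathcal T-\mathcal M_S\|\quad(t=0,1,\dots),
\qquad
\mu_S:=\frac12\sum_{n\in S}\big(w_n\delta_{\rho_n}+\bar w_n\delta_{\bar\rho_n}\big). \tag{5}
$$

*For a real layer, $w_n\in\mathbb R$ and $\rho_n\in(0,1)$.*

*Proof.* Use i.i.d. inputs distributed as $\xi$, and put $\zeta(\xi)=\operatorname{sign}(\chi v^\top\xi)$. Define

$$
A_n=e^{a_{1,n}\Delta(\xi)_1},\qquad B_n=\Delta(\xi)_1(W_B\xi)_n\xi_1,
$$

$$
\rho_n=\mathbb EA_n,\qquad w_n=\mathbb E[\zeta(\xi)(W_C\xi)_nA_n]\;\mathbb EB_n .
$$

Since $x_t$ is independent of $h_{t-1}$, we have $\mathbb Eh_{t,1,n}=\mathbb EB_n\sum_{j<t}\rho_n^j$. Substituting the state update into the output in equation 1 gives

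$$
z_t:=\mathbb E[\zeta(x_t)y_{t,1}]=z_1+\operatorname{Re}\sum_{n\in S}w_n\sum_{j=0}^{t-2}\rho_n^j .
$$

Hence $z_{t+2}-z_{t+1}=\int\rho^t\,d\mu_S$.

For the target, the same difference equals $\int_Iw(\lambda)\rho(\lambda)^tf(\lambda)\,d\lambda$, where

$$
\rho(\lambda)=\mathbb Ee^{-\lambda\Delta^\star(\xi)_1},\qquad
w(\lambda)=|\chi|\,\mathbb E\big[|v^\top\xi|e^{-\lambda\Delta^\star(\xi)_1}\big].
$$

Both functions are analytic, $\rho'<0$, and $w>0$ by equation 2. Changing variables gives $J=\rho(I)$ and $\phi\circ\rho=wf/|\rho'|$. Finally, the values of $z_t$ for $\mathcal T$ and $\mathcal M_S$ differ by at most $\|\mathcal T-\mathcal M_S\|$ in either norm. □

Below, $\mu_k$ denotes $\mu_S$ for the first $kg$ states of the ranking, and $J'$ denotes the middle half of $J$.

### A.3 Direct-Small Error

The next lemma is the standard exponential rate of quadrature, transferred to selective layers.

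**Lemma 3** (Direct-small rate). *There are $\Lambda,C_0\ge1$ and $c_0\in(0,1]$ such that*

$$
e^{-\Lambda x}\le E^{\rm dir}_{\lfloor x\rfloor}\le C_0e^{-c_0x}\qquad(x\ge1).
$$

*The same bounds hold for the infimum over complex layers.*

*Proof.* The upper bound is equation 4 with $p=1$ and $\nu=\nu^\star$. For any layer of order $m$, the polynomial $q(\rho)=\prod_n(\rho-\rho_n)(\rho-\bar\rho_n)$ is nonnegative on $\mathbb R$ and vanishes at all atoms in equation 5. The absolute values of its coefficients sum to at most $4^m$, so $\int q\,d\mu\le2\cdot4^m\|\mathcal T-\mathcal M\|$. By Pólya's inequality, $q\ge(|J|/8)^{2m}$ on at least half of $J$. Thus $\int q\,d\mu\ge c^m$, which gives the lower bound. □

## B Real Poles

### B.1 Proof of Theorem 2

We construct a test polynomial that detects the target, vanishes on the first $kg$ states, and changes little when a later block is added.

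**The test polynomial.** Put $n=kg$ and $J=[x_0-\ell,x_0+\ell]$. Let $q$ be the monic polynomial whose roots are the $\rho_i$ of the first $n$ states. Fix a positive integer $A$ with

$$
(\ell/4)(1-\ell^2/36)^A>3(1-\ell^2/9)^A,
$$

and set $Q(x)=q(x)\big(1-(x-x_0)^2/9\big)^{An}$. We have $\max_{J'}|q|\ge(\ell/4)^n$, and $|q|\le3^n$ on $[-2,2]$. By the choice of $A$, the maximum of $|Q|$ over $[-2,2]$ is therefore attained in $J$.

Let $P=Q^2/\max_{[-2,2]}Q^2$, of degree $m=(2+4A)n$. Then $0\le P\le1$ on $[-2,2]$, $P=1$ somewhere in $J$, and $\int P\,d\mu_k=0$.

If $z=2\cos(\theta+i\omega)$ with $\theta,\omega$ real and $|\operatorname{Re}z|\le3/2$, then $|\sin\theta|\ge1/2$, so $|\operatorname{Im}z|\ge|\omega|$. Bernstein's lemma gives

$$
|P(z)|\le e^{m|\operatorname{Im}z|}\qquad(|\operatorname{Re}z|\le3/2). \tag{6}
$$

**The target.** Cauchy's estimate with radius $1/m$ gives $|P'|\le em$ on $[0,1]$. Hence $P\ge1/2$ on a subinterval of $J$ of length at least $c/n$, and

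$$
\int P\,d\mu\ge c/n. \tag{7}
$$

**The full model.** Applying equation 6 on $|z|=3/2$ shows that the absolute values of the coefficients of $P$ sum to at most $3e^{3m/2}$. By equation 5,

$$
\Big|\int P\,d(\mu-\mu_K)\Big|\le6e^{3m/2}E_N. \tag{8}
$$

**One block.** For $j>k$, the measure $\sigma=\mu_j-\mu_{j-1}$ is carried by points $z_1,\dots,z_g\in(0,1)$, possibly repeated. Its moments are at most $2(E_{jg}+E_{(j-1)g})$ in modulus. Newton interpolation at these points gives

$$
\int P\,d\sigma=\sum_{i=0}^{g-1}P[z_1,\dots,z_{i+1}]\int\prod_{l\le i}(x-z_l)\,d\sigma(x).
$$

The absolute values of the coefficients of the $i$th product sum to at most $2^i$. Because the nodes are real, the divided difference is at most $\max_{[0,1]}|P^{(i)}|/i!$ in modulus. Cauchy's estimate with radius $1/(2k)$ bounds this by $e^{(1+2A)g}(2k)^i$. Therefore

$$
\Big|\int P\,d\sigma\Big|\le C^gk^{g-1}\big(E_{jg}+E_{(j-1)g}\big). \tag{9}
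$$

Integrate $P$ against $\mu=(\mu-\mu_K)+\mu_k+\sum_{j>k}(\mu_j-\mu_{j-1})$. Equations 7–9 yield

$$
\frac c{kg}\le6e^{3m/2}E_N+2C^gk^{g-1}\sum_{j=k}^KE_{jg}.
$$

Multiplying by $kg/c$ and enlarging the constants proves equation 3. □

### B.2 Nonexistence in Theorem 1(a)

Suppose that a real layer has overheads with $\alpha\kappa\le\epsilon K/\log K$. Put $b=c_0/(4C_1)$ and $k=\lfloor2bK/\alpha\rfloor$. For small $\epsilon$,

$$
K\ge k\ge bK/\alpha\ge(b/\epsilon)\,\kappa\log K\ge\kappa .
$$

By Lemma 3, the first term in equation 3 is at most $C_0e^{-c_0N/(2\alpha)}\le C_0K^{-c_0/(2\epsilon)}$. The second is at most

$$
(C_1K)^g\,K\,C_0e^{-c_0kg/\kappa}\le C_0\big(C_1K^{2-c_0b/\epsilon}\big)^g .
$$

For a sufficiently small constant $\epsilon$, both are below $1/2$ for all $K\ge2$ and $g\ge1$. This contradicts Theorem 2. □

### B.3 Existence in Theorem 1(a)

We may assume $\alpha\le N$, since otherwise there is no constraint. By equation 4, there is a constant $A\ge1$ such that $n=\lceil AN/\alpha\rceil$ and $\nu=G_n\nu^\star$ satisfy $\|\mathcal T-Y[\nu]\|\le\frac12e^{-\Lambda N/\alpha}$. By Lemma 3 and $r/\kappa\le N/\alpha$, it suffices to construct a layer with

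$$
\mathcal M_N=Y[\nu],\qquad
\|Y[\nu]-\mathcal M_r\|\le\tfrac12e^{-\Lambda r/\kappa}\quad\text{for all served }r\ge\kappa. \tag{10}
$$

If $n\le g$, use the atoms of $\nu$ as the states. Otherwise, $n\le2AN/\alpha$ implies $K>C_\star/(2A)$. Partition $I$ into $p=\lceil K^{1/4}\rceil$ equal cells $I_1,\dots,I_p$. The hypotheses give

$$
\kappa^2\ge C_\star\sqrt K,\qquad n/g\le2AK/\alpha\le(2A/C_\star)\min\{K,\kappa\log K\}.
$$

Thus, for any prescribed $\epsilon>0$, a large enough $C_\star$ ensures

$$
K\ge1/\epsilon,\qquad p\le\epsilon\kappa,\qquad p+n/g\le\epsilon\min\{K,\kappa\log K\}. \tag{11}
$$

We first fix a large constant $g_0\ge6$, then $\epsilon$, and then $C_\star$.

**Case $g\ge g_0$.** Put $s=\lfloor g/6\rfloor\ge g/12$. Divide the atoms of $\nu$ into at most $p+n/s$ groups, each with at most $s$ atoms and contained in one cell. Let $\nu^{[j]}$ be the restriction of $\nu$ to the first $j$ groups. Define $\nu_0=0$ and

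$$
\begin{aligned}
\nu_{1+i}&=\sum_{l\le i}G_s(\nu|_{I_l})+G_s\big(\nu|_{I_{i+1}\cup\dots\cup I_p}\big)&&(0\le i\le p),\\
\nu_{1+p+j}&=\nu^{[j]}+\sum_{l\le p}G_s\big((\nu-\nu^{[j]})|_{I_l}\big)&&(j\ge1).
\end{aligned}
$$

The sequence reaches $\nu$ at an index $K'\le12(p+n/g)\le K$. Each difference $\nu_k-\nu_{k-1}$ has at most $3s\le g/2$ atoms.

By equation 4, $\|Y[\nu-\nu_k]\|$ is at most $C2^{-cs}$ for $k\ge1$ and at most $C(2p)^{-cs}$ for $k>p$. For large $g_0$, these bounds are at most $\frac122^{-cg/24}$ and $\frac12K^{-cg/96}$, respectively. By equation 11, the tolerance in equation 10 at $r=kg$ is at least $\frac12e^{-\Lambda\epsilon g}$ for $k\le p$ and at least $\frac12K^{-12\Lambda\epsilon g}$ for $k\le K'$. For small $\epsilon$, it is therefore enough to arrange that $\mathcal M_{kg}=Y[\nu_{\min\{k,K'\}}]$.

Call $w\psi(\lambda)$ the *signed score* of $w\delta_\lambda$. Write each difference with exactly $\lfloor g/2\rfloor$ atoms, allowing zero weights. Let $\Xi>0$ bound the moduli of all their signed scores, and put $W_k=4^{K'-k+1}\Xi$. In the $k$th difference, replace an atom of signed score $\omega$ by two states at the same rate, with signed scores $W_k+\omega$ and $-W_k$. If $g$ is odd, replace one of the atoms instead by three states, with signed scores $2W_k+\omega$, $-W_k$, and $-W_k$.

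Block $k$ now has $g$ states and still sums to $\nu_k-\nu_{k-1}$. Its scores lie in $[W_k-\Xi,\,2W_k+\Xi]$. These intervals are positive, disjoint, and decreasing in $k$, so the score selects the blocks in order.

**Case $g<g_0$.** Split $\nu$ into at most $n+p$ pieces $w_i\delta_{\lambda_i}$ with $0<w_i\le|\nu|/p$. Let $\zeta_i$ be the midpoint of the cell containing $\lambda_i$, and set

$$
\pi_i=w_i\Big(\delta_{\lambda_i}-\frac{\psi(\lambda_i)}{\psi(\zeta_i)}\,\delta_{\zeta_i}\Big).
$$

The two states of $\pi_i$ have equal scores. Both $\psi$ and $\lambda\mapsto Y_\lambda$ are Lipschitz on $I$, the latter by Cauchy's estimate. Hence $\|Y[\pi_i]\|\le Cw_i/p$.

The remainder $\nu-\sum_i\pi_i$ is carried by the $p$ midpoints. Split its atoms as above into $2p$ states whose scores exceed all others. List these first, followed by the pairs in nonincreasing order of score. The total number of states is at most

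$$
r'=4p+2n\le4g_0\epsilon\min\{K,\kappa\log K\}\le N.
$$

For $r\ge\kappa\ge2p$, truncation discards whole pairs and at most one further nonzero state. Thus $\|Y[\nu]-\mathcal M_r\|\le C/p\le CK^{-1/4}$, and this error is zero for $r\ge r'$. For $r<r'$, the tolerance in equation 10 is at least $\frac12K^{-4g_0\Lambda\epsilon}$. Since $K\ge1/\epsilon$, equation 10 holds for small $\epsilon$. □

### B.4 Proof of Proposition 1

For each served order $r\ge8$, prescribe $\mathcal M_r=Y[G_{\lfloor r/8\rfloor}\nu^\star]$. The difference from the previously prescribed measure, taken to be zero at the first such order, has at most $r/4$ atoms. At least $r/2$ new states are available. The splitting in Appendix B.3 therefore realizes these truncations in score order. By equation 4, $E_r\le Ce^{-cr}$. For a large constant $\kappa\ge8$, this is at most $e^{-\Lambda r/\kappa}$ whenever $r\ge\kappa$, and Lemma 3 completes the proof. □

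## C Complex Poles

### C.1 Proof of Theorem 3 and Existence in Theorem 1(b)

Let $L=\lfloor\log_2K\rfloor$ and $n_j=2^jg$ for $0\le j<L$. Then $\sum_jn_j\le N$ and $n_{L-1}\ge N/4$. Fix $\epsilon>0$ with $\ell_0e^{4\epsilon}<\ell_\star$. For $1\le j<L$, put

$$
s_j=\epsilon(1/L+2^{-j/2}),\qquad \ell_j=\ell_{j-1}e^{s_j}\le\ell_0e^{4\epsilon}.
$$

We construct measures $\nu_j$ with at most $n_j$ atoms. The residual $\sigma_j=\nu^\star-\nu_0-\dots-\nu_j$ will be carried by $|\lambda-\lambda_0|\le\ell_j$ and will annihilate polynomials of degree less than $n_j$.

Start with $\nu_0=G_g\nu^\star$. For $j\ge1$, let $\omega=e^{2\pi i/n_j}$. For $0\le l<n_j$, let $\nu_j$ place at $\lambda_0+\ell_j\omega^l$ the weight

$$
\frac1{n_j}\sum_{t=0}^{n_j-1}\omega^{-lt}\,\ell_j^{-t}\int(\lambda-\lambda_0)^t\,d\sigma_{j-1}.
$$

By discrete Fourier inversion, $\nu_j$ and $\sigma_{j-1}$ have the same moments of degree less than $n_j$, as required. The terms with $t<n_{j-1}$ vanish, so

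$$
|\nu_j|\le|\sigma_{j-1}|\,\frac{e^{-s_jn_{j-1}}}{1-e^{-s_j}}
\le|\sigma_{j-1}|\,\vartheta_j\,e^{-\epsilon n_{j-1}/L},
\qquad \vartheta_j:=C2^{j/2}e^{-\epsilon2^{j/2-1}}. \tag{12}
$$

In particular, $|\sigma_j|\le(1+\vartheta_j)|\sigma_{j-1}|$. Since $\sum_{j\ge1}\vartheta_j<\infty$, we obtain $|\sigma_j|\le C$ and $\sum_j|\nu_j|\le C$.

Use one state for each atom of each $\nu_j$. The total score is at most $C$. Since $\mathcal T$ is real, Lemma 1 gives $E_N\le\|Y[\sigma_{L-1}]\|\le Ce^{-cN}$.

For $r\ge g$, let $k\le L-1$ be the largest index with $n_0+\dots+n_k\le r$. If $k=L-1$, only zero states are discarded. Otherwise $r<4n_k$, and equation 12 bounds the total score of the stages after $k$ by $Ce^{-\epsilon r/(4L)}$. Keeping the $r$ largest scores discards no more than this. Each state's contribution has norm at most $C\eta_n$, so $E_r\le E_N+Ce^{-\epsilon r/(4L)}$. This proves Theorem 3.

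Now let $\alpha\ge C_\star$ and $\kappa\ge C_\star\log K$, with $C_\star$ large. These bounds give $E_N\le e^{-\Lambda N/\alpha}$ when $N\ge\alpha$, and $E_r\le e^{-\Lambda r/\kappa}$ for served $r\ge\kappa$. By Lemma 3, the layer has overheads $(\alpha,\kappa)$. □

### C.2 Nonexistence in Theorem 1(b)

Let a complex layer have overheads $(\alpha,\kappa)$ under some ranking. Put $\gamma=c_0/\kappa\le1$ and $k_0=\lceil A/\gamma^2\rceil\ge\kappa$, where $A$ is a large constant. By Lemma 3,

$$
E_{kg}\le C_0e^{-\gamma kg}\qquad(k_0\le k\le K).
$$

We must prove $\gamma\log K\le C$. Since $\gamma\log k_0\le C$, it suffices to assume $K\ge k_0$ and prove $\gamma\log(K/k_0)\le C$.

Consider the Cauchy transforms

$$
F(z)=\int\frac{d\mu(\rho)}{z-\rho},\qquad S_k(z)=\int\frac{d\mu_k(\rho)}{z-\rho}.
$$

Expanding in powers of $1/z$ and using equation 5 gives

$$
|F-S_k|\le2E_{kg}\qquad\text{on }|z|=2. \tag{13}
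$$

**Later blocks are small on many vertical segments.** Write $S_j-S_{j-1}=p_j/q_j$, where $q_j$ is monic of degree $2g$ and its roots are the $\rho_n$ and $\bar\rho_n$ of block $j$. Let $\tilde q_j$ be obtained by replacing each root with its real part. Then $|q_j(z)|\ge|\tilde q_j(\operatorname{Re}z)|$.

Set $\epsilon_j=|J'|/(16j^2)$ and

$$
X=\{x\in J':|\tilde q_j(x)|>\epsilon_j^{2g}\text{ for }1\le j\le K\},
$$

$$
\Omega=\{z:\operatorname{Re}z\in X,\ \operatorname{Im}z\ge0,\ |z|\le2\}.
$$

Pólya's inequality gives $|X|\ge|J'|/2$. The set $\Omega$ is a union of vertical segments, has area at most $2$, and contains no pole of any $S_k$.

For $j>k_0$, equation 13 gives $|p_j|\le4C_09^ge^{-\gamma(j-1)g}$ on $|z|=2$. By the maximum principle, the same bound holds inside. Thus, on $\Omega$,

$$
|S_j-S_{j-1}|\le(Cj^4)^ge^{-\gamma jg}\le j^{-2}e^{-\gamma jg/2}.
$$

The second inequality holds for large $A$, because $\gamma j\ge\sqrt{Aj}$. Put $b_k=\gamma kg/8$, so that $b_k\ge A/8$ for $k\ge k_0$. Summing over $j>k$ yields

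$$
|S_K-S_k|\le e^{-4b_k}\qquad\text{on }\Omega,\quad k_0\le k\le K. \tag{14}
$$

**Approximating the full error at each scale.** Since $\phi$ is analytic, the contour defining $F$ can be pushed below $J'$. The restriction of $F$ to the upper half-plane therefore continues analytically to a neighborhood of the rectangle $J'+i[0,2]$. On $J'$, this continuation satisfies $\operatorname{Im}F=-\pi\phi$. The function $S_K$ is real on $X$, so $\Phi:=F-S_K$ satisfies

$$
|\Phi|\ge\pi\min_J\phi\qquad\text{on }X. \tag{15}
$$

By the Bernstein–Walsh theorem, choose a polynomial $P_k$ of degree at most $Ckg$ with $|F-P_k|\le e^{-kg}$ on the rectangle. Then $\Phi_k:=P_k-S_k$ is a rational function of degree at most $Ckg$. By equation 14,

$$
|\Phi-\Phi_k|\le2e^{-4b_k}\qquad\text{on }\Omega. \tag{16}
$$

For $k_0\le k\le K$, define

$$
U_k=\{z\in\Omega:e^{-2b_k}<|\Phi_k(z)|<e^{-b_k}\}.
$$

For large $A$, equation 16 implies $e^{-3b_k}<|\Phi|<e^{-b_k/2}$ on $U_k$. Consequently, the sets $U_{k_0},U_{6k_0},U_{36k_0},\dots$ are pairwise disjoint.

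**Each scale occupies area $\Omega(\gamma)$.** Fix a vertical segment of $\Omega$. For large $A$, equations 15 and 16 give $|\Phi_k|>e^{-b_k}$ at its lower end. At its upper end, equation 13 gives

$$
|\Phi_k|\le(1+2C_0)e^{-8b_k}<e^{-2b_k}.
$$

Thus $\log|\Phi_k|$ crosses the interval $(-2b_k,-b_k)$ along the segment. Its derivative along the segment is at most $|\Phi_k'/\Phi_k|$ in modulus. Integrating along each segment and then over $X$ gives

$$
|X|\,b_k\le\iint_{U_k}|\Phi_k'/\Phi_k| .
$$

The function $\Phi_k$ takes each value at most $Ckg$ times. The change of variables $w=\Phi_k(z)$ therefore yields

$$
\iint_{U_k}|\Phi_k'/\Phi_k|^2
\le Ckg\iint_{e^{-2b_k}<|w|<e^{-b_k}}|w|^{-2}
=2\pi Ckg\,b_k .
$$

By Cauchy–Schwarz,

$$
\operatorname{area}(U_k)\ge\frac{|X|^2b_k}{2\pi Ckg}\ge c\gamma .
$$

There are at least $\log_6(K/k_0)$ disjoint sets of this kind in $\Omega$, whose area is at most $2$. Hence $\gamma\log(K/k_0)\le C$, and so $\kappa\ge c\log K$. This completes the proof of Theorem 1. □
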